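\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\orc}{\hat\theta^{\mathcal{O}}}

\title{A Short Proof of Joint Support Recovery\\ for Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects can be estimated from far fewer samples once the covariates that drive the outcome have been identified. Greenewald, Katz-Rogozhnikov and Shanmugam showed that least squares with a nonconvex joint sparsity penalty identifies them: with high probability the program has a single stationary point, which has the correct support and entrywise error $O(\sqrt{\log p/n})$. Their proof is a primal-dual witness construction that relies on imported random matrix estimates. We give a short, self-contained proof consisting of two union bounds over scalar tail inequalities and the convexity of one function of one variable. It covers the full range of the original theorem, has explicit constants, and needs no upper bound on the regularization parameter.
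\end{abstract}

\section{Introduction}

Suppose that an outcome $Y$ and $p$ covariates $X$ are observed in each of $q$ treatment cohorts, and that $Y$ depends on $X$ only through an unknown set $S$ of $k$ coordinates. If adjusting for $X$ removes confounding, then so does adjusting for $S$. When $k\ll p$, it therefore pays to find $S$ first.

For linear outcomes, \citet{GKS} do so by fitting all cohorts together under a nonconvex group penalty. Their main result, Theorem~1, says that this program has exactly one stationary point, that its support is $S$, and that its entrywise error is $O(\sqrt{\log p/n})$. No incoherence condition is required.

Their proof solves a restricted penalized program, shows that the solution is interior, completes it to a strictly feasible primal-dual pair, confines every other stationary point to $S$ by a cone argument, and finishes with strict convexity on $S$. This takes seven auxiliary lemmas. It also imports restricted strong convexity from \citet{LW15}, noise estimates from \citet{LW17}, and a spectral bound for sample covariance matrices.

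\textbf{Contributions:}
We prove the same theorem by showing that the objective increases along every feasible segment leaving the oracle least squares estimator. This one computation gives existence, uniqueness and global optimality, and replaces the whole witness construction. The curvature bound that it needs is proved by testing each sample covariance matrix on finitely many integer vectors and averaging, with no net approximation, chaining or sparse eigenvalue theorem. The only probabilistic tools are the Chernoff bound and the union bound.

\textbf{Prior Work:}
The case $q=1$ is due to \citet{LW17}, whose witness method \citet{GKS} extend. Recent work still turns to this method for exact support recovery \citep[Section~4.4]{Tak}, and we know of no published simplification of the proof for joint sparsity. We keep three devices from these proofs. The norm constraint turns a quadratic tolerance term into a linear one \citep{LW15}. The noise is bounded conditionally on the design \citep{LW17}. The error in each row is projected on the direction of the true row \citep[Lemma~5]{GKS}.

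Comparing a local solution directly with the oracle is also an established idea; see \citet{ZZ}, \citet{WLZ} and especially \citet{FZ}. These papers treat selected classes of local solutions of single-response problems, such as sparse solutions or those reached along a path, under eigenvalue conditions on the design. Our Step~3 is a comparison of this kind, made for every feasible point.

The averaging identity behind our curvature bound is Maurey's empirical method \citep{Pis}, as used by \citet[Lemma~5.1]{Oli} and \citet[Lemma~2.7]{LM}. They apply it after proving a uniform bound over all sparse vectors, by PAC-Bayesian and VC arguments respectively. We omit that stage: Maurey's random vector takes only finitely many values, and it is enough to test those.

\textbf{Notation:}
The rows and columns of $A\in\R^{p\times q}$ are $A_{i:}$ and $A_{:j}$, and $A_S$ consists of the rows indexed by $S$. We write $\|A\|_{1,2}=\sum_i\|A_{i:}\|_2$, $\|A\|_{\infty,2}=\max_i\|A_{i:}\|_2$ and $\|A\|_{\infty,\infty}=\max_{i,j}|A_{ij}|$, and $\|A\|_F$ is the Frobenius norm. The support of $A$ is the set of indices of its nonzero rows.

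\section{Outcome Model and Oracle Estimator}

Cohort $j\in\{1,\dots,q\}$ supplies a design $X_j\in\R^{n\times p}$ with i.i.d.\ rows and a response $y_j\in\R^n$.

\begin{assumption}[Linearity]\label{ass:lin}
For each $j$, $y_j=X_j\theta^*_{:j}+\epsilon_j$, where the rows of $\theta^*\in\R^{p\times q}$ vanish outside a set $S$ of size $k\ge1$.
\end{assumption}

Put
\[
\hat\Gamma^{(j)}=\frac{X_j^TX_j}{n},\qquad
\Sigma^{(j)}=\E\hat\Gamma^{(j)},\qquad
\kappa=\min_j\lambda_{\min}(\Sigma^{(j)}).
\]
The least squares loss is
\[
\Ln(\theta)=\frac12Q(\theta)-\frac1n\sum_{j=1}^q y_j^TX_j\theta_{:j},
\qquad\text{where}\quad
Q(\theta)=\sum_{j=1}^q\theta_{:j}^T\hat\Gamma^{(j)}\theta_{:j}.
\]
The \emph{oracle estimator} $\orc$ minimizes $\Ln$ over matrices whose rows vanish outside $S$, with no penalty and no norm constraint. It is unique when every $\hat\Gamma^{(j)}_{SS}$ is invertible. By the normal equations, the rows of $\nabla\Ln(\orc)$ indexed by $S$ are zero.

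\section{Jointly Sparse Selection}

The penalties are those of \citet{LW17}, a class that contains SCAD and MCP.

\begin{definition}[Amenable penalty]\label{def:amen}
For $\mu,\gamma>0$, an even function $\rho_\lambda$ with $\rho_\lambda(0)=0$ is $(\mu,\gamma)$-amenable if
\begin{enumerate}
\item[(i)] $\rho_\lambda(t)+\frac\mu2t^2$ is convex on $\R$;
\item[(ii)] $\rho_\lambda$ is differentiable away from $0$, and $\rho_\lambda'(t)\to\lambda$ as $t\downarrow0$;
\item[(iii)] $\rho_\lambda'(t)=0$ for $t\ge\gamma\lambda$;
\item[(iv)] on $(0,\infty)$, $\rho_\lambda(t)$ is nondecreasing and $\rho_\lambda(t)/t$ is nonincreasing.
\end{enumerate}
\end{definition}

We will not need (iv). The program studied by \citet{GKS} is
\begin{equation}\label{eq:prog}
\min_{\|\theta\|_{1,2}\le R}F(\theta),\qquad
F(\theta)=\Ln(\theta)+P(\theta),\qquad
P(\theta)=\sum_{i=1}^p\rho_\lambda(\|\theta_{i:}\|_2).
\end{equation}
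The function in (i) is even and convex, hence nondecreasing on $[0,\infty)$, so its composition with a norm is convex. Thus $P+\frac\mu2\|\cdot\|_F^2$ is convex, and $F$ has one-sided directional derivatives $F'(\theta;\Delta)$ everywhere.

A feasible $\theta$ is \emph{stationary} if $F'(\theta;\theta'-\theta)\ge0$ for all feasible $\theta'$. Points on the boundary of the constraint are allowed. This agrees with the definition by subgradients, since both say that $\theta$ minimizes the convex function $F+\frac\mu2\|\cdot-\theta\|_F^2$ over the feasible set.

\subsection{Theoretical Analysis}

\begin{assumption}[Subgaussianity]\label{ass:sg}
Each row $x$ of each design satisfies $\E\exp(\langle x,v\rangle^2/\sigma_x^2)\le2$ for all unit vectors $v$. Given the designs, the $nq$ noise entries are independent, and each has moment generating function at most $\exp(\sigma_\epsilon^2t^2/2)$ for $t\in\R$, where $\sigma_\epsilon>0$.
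\end{assumption}

This covers the setting of \citet{GKS}, whose i.i.d.\ noise is understood, as usual, to be centered and independent of the covariates. Their subgaussian parameters differ from ours by absolute factors \citep[Lemma~5.5]{Ver}. The covariates need not be centered. Since $1+u\le e^u$, we have $\Sigma^{(j)}\preceq\sigma_x^2I$, and in particular $\kappa\le\sigma_x^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:lin} and \ref{ass:sg} hold with $p>q$, and let $\rho_\lambda$ be $(\mu,\gamma)$-amenable with $\mu<\kappa/2$. Suppose that $\|\theta^*\|_{1,2}<R/2$, that
\begin{equation}\label{eq:lambda}
\lambda\ge7\sigma_x\sigma_\epsilon\sqrt{\frac{q\log p}{n}}
\qquad\text{and}\qquad
\lambda\ge\frac{384\sigma_x^4}{\kappa}\cdot\frac{R\log p}{n},
\end{equation}
and that, with $c_3=\sigma_\epsilon\sqrt{12/\kappa}$,
\begin{equation}\label{eq:min}
\min_{i\in S}\|\theta^*_{i:}\|_2\ge\lambda\gamma+c_3\sqrt{\frac{\log p}{n}}.
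\end{equation}
Then, with probability at least $1-3/p$, program \eqref{eq:prog} has exactly one stationary point $\hat\theta$. This point is the global minimizer, equals $\orc$, has support $S$, and satisfies
\[
\|\hat\theta-\theta^*\|_{\infty,\infty}\le c_3\sqrt{\frac{\log p}{n}}.
\]
\end{theorem}

\begin{remark}[The original statement]
In place of \eqref{eq:lambda}, Theorem~1 of \citet{GKS} assumes, for suitable constants,
\[
c_\ell\sqrt{\frac{q\log p}{n}}\le\lambda\le\frac{c_u\sqrt q}{R},
\qquad n\ge C\max\{R^2,k\}\,q\log p.
\]
These conditions give
\[
\frac{R\log p}{n}=R\sqrt{\frac{\log p}{n}}\cdot\sqrt{\frac{\log p}{n}}\le\frac{\lambda}{q\,c_\ell\sqrt C}.
\]
Hence they imply \eqref{eq:lambda} for $c_\ell=7\sigma_x\sigma_\epsilon$, $C=(384\sigma_x^4/(\kappa c_\ell))^2$ and any $c_u$. The failure probability allowed there is $c_1\exp(-c_2\min\{k,\log p\})$. For $c_1=3$ and $c_2=1$ this is at least $3/p$, and it makes the case $k=0$ vacuous. So the original theorem follows in full, with constants that depend only on $\sigma_x$, $\sigma_\epsilon$ and $\kappa$.
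\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The argument has four steps.
\begin{enumerate}
\item[0.] Bound $k$ in terms of $R/\lambda$.
\item[1.] Bound the curvature $Q$ from below.
\item[2.] Control the oracle estimator and the gradient there.
\item[3.] Follow $F$ along a segment from the oracle estimator.
\end{enumerate}

\textbf{Step 0:}
The derivative of the convex function $\rho_\lambda(t)+\frac\mu2t^2$ is $\lambda$ at $0+$ and $\mu\gamma\lambda$ at $\gamma\lambda$, so $\mu\gamma\ge1$. By \eqref{eq:min},
\begin{equation}\label{eq:k}
k\lambda\le\mu k\gamma\lambda\le\mu\|\theta^*\|_{1,2}<\frac{\kappa R}{4}.
\end{equation}

\textbf{Step 1:}
The first union bound concerns the designs, and is carried out in supplement Section~\ref{app:design}.

\begin{lemma}[Curvature]\label{lem:design}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-1/p$, for all $i$, $j$ and all $v\in\R^p$,
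\[
\hat\Gamma^{(j)}_{ii}\le2\sigma_x^2,\qquad
v^T\hat\Gamma^{(j)}v\ge\frac{3\kappa}{4}\|v\|_2^2-\frac{\lambda}{4R}\|v\|_1^2.
\]
\end{lemma}

Fix designs with these properties, and let $\Delta\in\R^{p\times q}$ satisfy $\|\Delta_{S^c}\|_{1,2}\le R$. The triangle inequality for the vectors $(|\Delta_{ij}|)_{j\le q}$, followed by Cauchy--Schwarz on $S$, gives
\[
\sum_j\|\Delta_{:j}\|_1^2\le\|\Delta\|_{1,2}^2
\le2\|\Delta_S\|_{1,2}^2+2\|\Delta_{S^c}\|_{1,2}^2
\le2k\|\Delta\|_F^2+2R\|\Delta_{S^c}\|_{1,2}.
\]
Apply Lemma \ref{lem:design} to each column of $\Delta$ and sum. Since $k\lambda/(2R)<\kappa/8$ by \eqref{eq:k}, we obtain
\begin{equation}\label{eq:curv}
Q(\Delta)+\frac\lambda2\|\Delta_{S^c}\|_{1,2}\ge\frac{5\kappa}{8}\|\Delta\|_F^2
\qquad\text{whenever }\|\Delta_{S^c}\|_{1,2}\le R.
\end{equation}
Taking $\Delta_{S^c}=0$ shows that $\hat\Gamma^{(j)}_{SS}\succeq\frac\kappa2I$ for all $j$. In particular $\orc$ is well defined.

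\medskip
\textbf{Step 2:}
The second union bound concerns the noise, and is carried out in supplement Section~\ref{app:noise}. Write $G=\nabla\Ln(\orc)$ and $\delta=c_3\sqrt{\log p/n}$.

\begin{lemma}[Oracle estimator]\label{lem:noise}
Under the hypotheses of Theorem \ref{thm:main}, and given any designs as in Step~1, with conditional probability at least $1-2/p$,
\[
\|\orc-\theta^*\|_{\infty,\infty}\le\delta,\qquad
\min_{i\in S}\|\orc_{i:}\|_2\ge\gamma\lambda,\qquad
\|G\|_{\infty,2}\le\frac\lambda2,\qquad
\|\orc\|_{1,2}<R.
\]
\end{lemma}

The conclusions of both lemmas hold with probability at least $1-3/p$. On this event $\orc$ is feasible, has support $S$ and obeys the error bound. It remains to show that it is the only stationary point.

\medskip
\textbf{Step 3:}
Take any feasible $\theta\ne\orc$, and put
\[
\Delta=\theta-\orc,\qquad \phi(t)=F(\orc+t\Delta).
\]
We compute the right derivative $\phi'(0+)$ row by row. A row $i\in S$ contributes nothing, because $G_{i:}=0$ and $\rho_\lambda'(\|\orc_{i:}\|_2)=0$. A row $i\notin S$ starts at zero, so it contributes $\langle G_{i:},\Delta_{i:}\rangle+\lambda\|\Delta_{i:}\|_2\ge\frac\lambda2\|\Delta_{i:}\|_2$. Therefore
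\[
\phi'(0+)\ge\frac\lambda2\|\Delta_{S^c}\|_{1,2}.
\]
Since $\Ln$ is quadratic and $P+\frac\mu2\|\cdot\|_F^2$ is convex, the function
\[
t\mapsto\phi(t)-\frac{t^2}{2}\bigl(Q(\Delta)-\mu\|\Delta\|_F^2\bigr)
\]
is convex. Its left derivative at $1$ is thus at least its right derivative at $0$. Moreover $\|\Delta_{S^c}\|_{1,2}=\|\theta_{S^c}\|_{1,2}\le R$, so \eqref{eq:curv} applies, and
\[
\phi'(1-)\ \ge\ \frac\lambda2\|\Delta_{S^c}\|_{1,2}+Q(\Delta)-\mu\|\Delta\|_F^2
\ \ge\ \frac\kappa8\|\Delta\|_F^2\ >\ 0.
\]
Hence $F'(\theta;\orc-\theta)=-\phi'(1-)<0$, and $\theta$ is not stationary. The continuous function $F$ attains its minimum on the compact feasible set, and any minimizer is stationary. So $\orc$ is the minimizer and the only stationary point.
\end{proof}

\subsection{Consequence for Effect Estimation}

When $X$ is a valid adjustment set, the mean outcome under treatment $j$ at covariate value $x$ is $x^T\theta^*_{:j}$. On the event of Theorem \ref{thm:main}, the rows of $\hat\theta-\theta^*$ vanish outside $S$. H\"older's inequality then gives, for all $x$ and all treatments $j,j'$,
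\[
\bigl|x^T(\hat\theta_{:j}-\hat\theta_{:j'})-x^T(\theta^*_{:j}-\theta^*_{:j'})\bigr|
\le2c_3\|x_S\|_1\sqrt{\frac{\log p}{n}}.
\]
This is the bound of \citet{GKS} for individual effects. Taking $x=\E X$ gives their bound for average effects.

\section{Conclusion}

Joint support recovery with an amenable penalty comes down to inequality \eqref{eq:curv}. Along any feasible segment from the oracle estimator, the initial slope and the curvature of the loss together outweigh the concavity of the penalty. For subgaussian designs, this inequality follows from scalar tail bounds at finitely many integer vectors.

\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

Put $s=\kappa R/\lambda$ and $m=\lceil2s\rceil+1$. By \eqref{eq:k}, $s>4$. Let
\[
B^{(j)}=\hat\Gamma^{(j)}-\Sigma^{(j)}+\frac\kappa4I.
\]

\emph{One vector.}
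Fix $j$ and $z\ne0$. For a row $x$ of $X_j$, the variable $\xi=\langle x,z\rangle^2/(\sigma_x^2\|z\|_2^2)$ is nonnegative and has $\E e^\xi\le2$. For $|t|\le1$, comparing power series gives $e^{t\xi}\le1+t\xi+t^2(e^\xi-1)$, so $\E e^{t\xi}\le\exp(t\E\xi+t^2)$. By the Chernoff bound with $t=\pm u/2$, the mean of $n$ independent copies of $\xi$ differs from $\E\xi$ by more than $u\in(0,2]$ with probability at most $2e^{-nu^2/4}$. Taking $u=\kappa/(4\sigma_x^2)$, we find that
\begin{equation}\label{eq:test}
0\le z^TB^{(j)}z\le\frac\kappa2\|z\|_2^2
\end{equation}
fails with probability at most $2\exp(-n\kappa^2/(64\sigma_x^4))$. By the second condition in \eqref{eq:lambda}, this is at most $2p^{-6s}$. For $z=0$, \eqref{eq:test} is trivial.

\emph{Finitely many vectors.}
Let $\mathcal Z$ be the set of sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetition allowed, so that $|\mathcal Z|\le(2p)^m$. Since $q<p$, $2\le p$ and $m\le2s+2$, the probability that \eqref{eq:test} fails for some $j$ and some $z\in\mathcal Z$ is at most
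\[
2q(2p)^mp^{-6s}\le p^{2m+2-6s}\le p^{6-2s}\le1/p.
\]
Fix designs for which there is no failure, fix $j$, and drop it from the notation. The choice $z=me_i$ gives $B_{ii}\le\kappa/2$, and so $\hat\Gamma_{ii}\le\Sigma_{ii}+\kappa/4\le2\sigma_x^2$.

\emph{All vectors.}
By homogeneity we may assume $\|v\|_1=1$. Draw $W_1,\dots,W_m$ independently, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. Each has mean $v$, and their sum $Z$ always lies in $\mathcal Z$. Averaging \eqref{eq:test} over these draws,
\[
0\le\E_W\bigl[Z^TBZ\bigr]=m(m-1)\,v^TBv+m\sum_i|v_i|B_{ii}\le m(m-1)\,v^TBv+\frac{m\kappa}{2}.
\]
As $m-1\ge2s$, this gives $v^TBv\ge-\kappa/(4s)=-\lambda/(4R)$. The lemma follows because $\hat\Gamma\succeq B+\frac{3\kappa}{4}I$. \qed

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Condition on the designs, and stack the noise into a vector $\epsilon\in\R^{nq}$. For fixed $a\in\R^{nq}$, Assumption \ref{ass:sg} and the Chernoff bound show that
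\begin{equation}\label{eq:linear}
|\langle a,\epsilon\rangle|\le\sigma_\epsilon\|a\|_2\sqrt{6\log p}
\end{equation}
fails with probability at most $2p^{-3}$.

Let $D=\orc-\theta^*$. Let $U_j$ consist of the columns of $X_j$ indexed by $S$, and put $A_j=(U_j^TU_j)^{-1}U_j^T$. The least squares formulas are
\[
D_{Sj}=A_j\epsilon_j,\qquad G_{:j}=-\frac1nX_j^T(I-U_jA_j)\epsilon_j.
\]
Here $A_jA_j^T=(n\hat\Gamma^{(j)}_{SS})^{-1}\preceq\frac{2}{\kappa n}I$, and $I-U_jA_j$ is an orthogonal projection. Each of the following is therefore a linear form $\langle a,\epsilon\rangle$.
\begin{itemize}
\item The entries $D_{ij}$ with $i\in S$. For these, $\|a\|_2^2\le2/(\kappa n)$.
\item The components $\langle D_{i:},w_i\rangle$ with $i\in S$, where $w_i=\theta^*_{i:}/\|\theta^*_{i:}\|_2$. Different cohorts use disjoint blocks of $\epsilon$, so $\|a\|_2^2\le\sum_jw_{ij}^2\cdot2/(\kappa n)=2/(\kappa n)$.
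\item The entries $G_{ij}$ with $i\notin S$. For these, $\|a\|_2^2\le\hat\Gamma^{(j)}_{ii}/n\le2\sigma_x^2/n$.
\end{itemize}
There are $pq+k\le p^2$ forms in all, so with probability at least $1-2/p$ they all satisfy \eqref{eq:linear}.

On this event the first family gives $\|D\|_{\infty,\infty}\le\delta$. The second, together with \eqref{eq:min}, gives
\[
\|\orc_{i:}\|_2\ge\langle\orc_{i:},w_i\rangle\ge\|\theta^*_{i:}\|_2-\delta\ge\gamma\lambda\qquad(i\in S).
\]
The third, together with $G_S=0$ and the first condition in \eqref{eq:lambda}, gives
\[
\|G\|_{\infty,2}\le\sigma_x\sigma_\epsilon\sqrt{\frac{12q\log p}{n}}\le\frac\lambda2.
\]
The last inequality also says that $\sqrt q\,\delta\le\lambda/(2\sigma_x\sqrt\kappa)$, which is at most $\lambda/(2\kappa)$. Hence, by \eqref{eq:k},
\[
\|\orc\|_{1,2}\le\|\theta^*\|_{1,2}+k\sqrt q\,\delta<\frac R2+\frac R8<R.
\]
This proves all four claims. \qed

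\end{document}
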